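# The Marino–Xu Theorem Holds in $\ell^2(E)$ If and Only If $E$ Is a Hilbert Space

Claude

*Autonomous unpublished manuscript*

Strict pseudocontractions are understood in the sense of the norm inequality of Browder and Petryshyn. We prove that the weak convergence theorem of Marino and Xu for their Mann iteration holds in $\ell^2(E)$ if and only if the real Banach space $E$ is a Hilbert space. For every other $E$, some strict pseudocontraction of a six-dimensional compact convex subset of $\ell^2(E)$ has a starting point from which no choice of steps makes the residual tend to zero. The same failure occurs in every infinite-dimensional $L^r$ with $r\ne2$, and for an open dense set of equivalent norms on every infinite-dimensional Banach space. For pairs of strict pseudocontractions, convergence of the parallel or the cyclic algorithm in $E$ itself characterizes Hilbert spaces.

## 1. Introduction

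All Banach spaces below are real, and "Hilbert space" means that the given norm comes from an inner product. Let $C$ be a nonempty closed convex subset of a Banach space $X$. Following [1], we call $T:C\to C$ a *$\lambda$-strict pseudocontraction*, where $0\le\lambda<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\lambda\|(I-T)x-(I-T)y\|^2,\quad x,y\in C. \tag{1.1}$$

We call $T$ a *strict pseudocontraction* if this holds for some $\lambda<1$. Such a mapping is Lipschitz. Its set of fixed points is written $\mathrm{Fix}(T)$. The *Mann iteration* with starting point $x_1\in C$ and steps $t_n\in[0,1]$ is

$$x_{n+1}=(1-t_n)x_n+t_nTx_n,\quad n\ge1. \tag{1.2}$$

In 1979, Reich [2] proved that (1.2) converges weakly if $T$ is nonexpansive and has a fixed point, $\sum t_n(1-t_n)=\infty$, and $X$ is uniformly convex with a Fréchet differentiable norm.

In 2007, Marino and Xu [3, Theorem 3.1] proved the following statement for Hilbert spaces $X$.

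**(MX)** *If $T$ is a $\lambda$-strict pseudocontraction of a closed convex subset of $X$, $\mathrm{Fix}(T)\neq\emptyset$, $0<t_n<1-\lambda$, and $\sum t_n(1-\lambda-t_n)=\infty$, then (1.2) converges weakly to a fixed point of $T$.*

They asked whether their theorem extends to the spaces of Reich's theorem. In the same year, López Acedo and Xu [4] treated finite families in Hilbert spaces by parallel and cyclic algorithms. Chidume and Mutangadura [5] had shown earlier that the Mann iteration can fail for Lipschitz mappings of the Euclidean disc when $\lambda=1$ is allowed.

In 2009, Hu and Wang [6] took up the question in $p$-uniformly convex spaces, with $p$th powers in place of the squares in (1.1). Hu, Lin, and Wang [7] then obtained strong convergence, under a smoothness assumption, for the scheme

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_n\big(\beta_nf(x_n)+(1-\beta_n)x_n\big),\quad T_n=(1-\xi_n)I+\xi_nT, \tag{1.3}$$

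where $f$ is a contraction. For $p=2$ their method requires $\lambda<c_2$, where $c_2$ is the convexity constant of [8]. One can take $c_2=1$ only in a Hilbert space, so in every other space a range of $\lambda$ is left open.

A separate line of work replaces (1.1) by an inequality involving the duality mapping and obtains convergence under additional smoothness; see [9–11]. The two definitions agree in Hilbert spaces. This paper concerns only (1.1).

Our purpose is to show that the gap left in [6, 7] is caused by the geometry of the space. To separate this from the choice of steps, we use a very weak requirement. We say that $X$ has the *Mann property* if, for every compact convex $C\subset X$, every strict pseudocontraction $T:C\to C$, every $x_1\in C$, and every $\varepsilon>0$, some choice of steps in (1.2) gives $\|x_n-Tx_n\|<\varepsilon$ for some $n$. We prove the following.

1. Both (MX) and the Mann property hold in $\ell^2(E)$ if $E$ is a Hilbert space, and both fail there otherwise (Theorem 3.2).
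2. An infinite-dimensional space with the Mann property has every type below $2$ and every cotype above $2$. The equivalent norms with this property are nowhere dense on every infinite-dimensional space (Corollary 3.3).
3. The upper bound on $\lambda$ in [7] cannot be dropped (Corollary 3.4 and Remark 3.7).
4. Every normed plane has the Mann property, so $\ell^2(E)$ cannot be replaced by $E$ in the first statement (Proposition 3.5). For pairs of mappings there is a characterization in $E$ itself (Theorem 3.6).

The nonlinear term in our construction is modeled on the explosive three-wave resonance of wave theory [12]. The perturbation by a spherical harmonic in Lemma 2.5 is a device from the theory of zonoids; compare [13].

## 2. Preliminaries

A linear map $L:Y\to X$ is a *$b$-embedding* if $\|y\|\le\|Ly\|\le b\|y\|$ for all $y$. We say that $X$ *almost contains* $Y$ if there is a $b$-embedding for every $b>1$. The $\ell^r$-sum of $n$ copies of $E$ is written $\ell^r_n(E)$, and $|\cdot|$ denotes the Euclidean norm.

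**Lemma 2.1** (see [14]). *Suppose that the Euclidean disc is the ellipse of largest area in the unit ball of $(\mathbb R^2,\|\cdot\|)$. Then there are finitely many $c_i>0$ and vectors $e_i$ with $\|e_i\|=|e_i|=1$ and $\sum c_ie_ie_i^{\top}=I$. In particular, $\sum c_i=2$.*

**Lemma 2.2** (see [15–17]). *Let $X$ be an infinite-dimensional Banach space.*

(i) *$X$ almost contains $\ell^2_n$ for every $n$.*

(ii) *If $X$ has a $1$-unconditional basis, there is $r\in[1,\infty]$ such that, for all $n$ and $b>1$, some $b$-embedding of $\ell^r_n$ takes the unit vectors to disjointly supported vectors.*

(iii) *If $r$ is the supremum of the types of $X$, or the infimum of its cotypes, then $X$ almost contains $\ell^r_n$ for every $n$.*

**Lemma 2.3** (see [18]). *If $\|x+y\|^2+\|x-y\|^2\le4$ for all unit vectors of a Banach space $E$, then $E$ is a Hilbert space.*

We regard $\mathbb C^3$ as a real space of dimension six and put $[z]=(|z_1|^2,|z_2|^2,|z_3|^2)$.

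**Definition 2.4.** A *model space* is $\mathbb C^3$ with a norm of the form $\|z\|^2=F([z])$, where

$$F(a+a')<F(a)+F(a')\quad\text{for all linearly independent }a,a'\in\mathbb R^3_+. \tag{2.1}$$

The function $F$ is continuous and positively homogeneous, hence subadditive. It is nondecreasing in each variable, because the norm is even and convex in each coordinate. By homogeneity, (2.1) is equivalent to strict convexity of $F$ on the simplex $a_1+a_2+a_3=1$. For $\varepsilon>0$, an example is the space $Y_\varepsilon$ with norm

$$\|z\|_\varepsilon^2=|z|^2+\varepsilon\big(|z_1|^4+|z_2|^4+|z_3|^4\big)^{1/2}. \tag{2.2}$$

**Lemma 2.5.** *Let $E\ne\{0\}$ be a Banach space, let $1\le r\le\infty$, and suppose that $X$ almost contains $\ell^r_n(E)$ for every $n$. If $r\neq2$, or if $E$ is not a Hilbert space, then $X$ almost contains a model space.*

*Proof.* Every finite-dimensional space has a $b$-embedding into some $\ell^\infty_n$ for each $b>1$. This settles $r=\infty$. For $r<\infty$, approximation of a basis by simple functions shows that $X$ almost contains every finite-dimensional subspace of every $L^r(\Omega;E)$. It is therefore enough to find a model space isometrically in such a space.

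*Case 1: $r=2$.* By the Jordan–von Neumann theorem, $E$ has a non-Euclidean plane. Identify it with $\mathbb R^2$ in the position of Lemma 2.1. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^2$, and for positive semidefinite matrices $S$ put

$$\Gamma(S)=\mathbb E\|S^{1/2}\gamma\|^2. \tag{2.3}$$

This function is continuous and positively homogeneous. Differentiating the Gaussian density shows that it is smooth on the positive definite matrices.

We have $\|x\|\le|x|$, with strict inequality on a nonempty open set. Hence

$$\Gamma\Big(\sum c_ie_ie_i^\top\Big)=\Gamma(I)<2=\sum c_i\,\Gamma(e_ie_i^\top). \tag{2.4}$$

Thus $\Gamma$ is not concave. By continuity, it is not concave on the positive definite matrices either, so one of its second directional derivatives is positive at some such matrix. Consequently, $\Gamma$ is strictly convex on a segment with distinct positive definite endpoints $S_0,S_1$. The function

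$$g(a_1,a_2)=\Gamma(a_1S_0+a_2S_1),\quad (a_1,a_2)\in\mathbb R^2_+,$$

is then subadditive, and strictly so on linearly independent pairs.

Take independent copies $\gamma_1,\dots,\gamma_4$ of $\gamma$. For $\zeta,\zeta'\in\mathbb C$, set

$$W(\zeta,\zeta')=S_0^{1/2}(\gamma_1\operatorname{Re}\zeta+\gamma_2\operatorname{Im}\zeta)+S_1^{1/2}(\gamma_3\operatorname{Re}\zeta'+\gamma_4\operatorname{Im}\zeta').$$

This centered Gaussian vector has covariance $|\zeta|^2S_0+|\zeta'|^2S_1$. The injective real-linear map

$$z\mapsto\big(W(z_1,z_2),W(z_2,z_3),W(z_3,z_1)\big)$$

takes values in the $E$-valued $L^2$ space over three disjoint copies of the probability space. It induces the norm $\|z\|^2=F([z])$ with

$$F(a)=g(a_1,a_2)+g(a_2,a_3)+g(a_3,a_1). \tag{2.5}$$

Two independent vectors in $\mathbb R^3$ have a nonzero $2\times2$ minor. Hence (2.1) holds.

*Case 2: $2<r<\infty$.* Map $z$ to the functions $\theta\mapsto\operatorname{Re}(z_je^{i\theta})$ on three disjoint circles. The induced $L^r$ norm is a multiple of $(\sum|z_j|^r)^{1/r}$. So $F$ is a multiple of the $\ell^{r/2}$ norm and satisfies (2.1).

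*Case 3: $1\le r<2$.* Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb C^3=\mathbb R^6$, and let $\langle\cdot,\cdot\rangle$ be the real inner product. The polynomial

$$H(z)=|z_1|^4+|z_2|^4+|z_3|^4-\tfrac12|z|^4$$

is harmonic, and $H\le1/2$ on the sphere. For $|z|=1$, the numbers $I_r=\int|\langle z,\xi\rangle|^r\,d\sigma(\xi)$ do not depend on $z$ and satisfy $I_{r+2}=\frac{r+1}{r+6}I_r$. The normalized Gegenbauer polynomial of degree four in dimension six is $(80s^4-48s^2+3)/35$. The Funk–Hecke formula [19] therefore gives, for $|z|=1$,

$$\int|\langle z,\xi\rangle|^rH(\xi)\,d\sigma(\xi)=\frac{80I_{r+4}-48I_{r+2}+3I_r}{35}\,H(z)=-cI_rH(z), \tag{2.6}$$

where $c=\frac{r(2-r)}{(r+6)(r+8)}\in(0,1)$. Map $z$ to $\langle z,\cdot\rangle\in L^r((1-H)\,d\sigma)$. The induced norm has the form $\|z\|^2=F([z])$, and on the simplex

$$F(a)=I_r^{2/r}\Big(1-\frac c2+c\,(a_1^2+a_2^2+a_3^2)\Big)^{2/r}.$$

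This function is strictly convex because $2/r>1$. □

**Lemma 2.6.** *Let $0<\lambda<1$, and let $u,w$ be vectors of a Banach space $E$ with $w\neq0$ and $\|w\|^2\le\|u\|^2+\lambda\|u-w\|^2$. Then there is a linear $\lambda$-strict pseudocontraction $T:E\to E$ of rank one with $Tu=w$.*

*Proof.* The set

$$U=\{x:\|x\|^2+\lambda\|x-w\|^2<\|w\|^2\}$$

is open and convex, contains $0$, and does not contain $u$. By the Hahn–Banach theorem, there is $\varphi\in E^*$ with $\varphi(u)=1$ and $\varphi<1$ on $U$. Put $Tx=\varphi(x)w$. The inequality $\|Tx\|^2\le\|x\|^2+\lambda\|x-Tx\|^2$ is trivial if $\varphi(x)=0$. It holds if $\varphi(x)=1$, since then $x\notin U$. By homogeneity it holds for all $x$. □

## 3. Main Results

**Theorem 3.1.** *For every model space $Y$ there are $\lambda\in(0,1)$ and $b>1$ with the following property. Let $L$ be a $b$-embedding of $Y$ into a Banach space $X$, and let $x_1=L(1,1,1)$.*

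(i) *There are a compact convex set $C\subset L(Y)$ containing $x_1$, a $\lambda$-strict pseudocontraction $T:C\to C$ with $\mathrm{Fix}(T)=\{0\}$, and $\varepsilon_0>0$ such that, for every sequence of steps in $[0,1]$, the iteration (1.2) satisfies*

$$\|x_n-Tx_n\|\ge\varepsilon_0,\quad n\ge1.$$

(ii) *There is a positively homogeneous $\lambda$-strict pseudocontraction $T:L(Y)\to L(Y)$ with $\mathrm{Fix}(T)=\{0\}$ such that (1.2) satisfies $\|x_n\|\to\infty$ whenever $t_n\in[0,1]$ and $\sum t_n=\infty$.*

*Proof.* We construct both mappings on $Y$ and transfer them to $X$ at the end. The three coordinates will rotate at different speeds. By (2.1), this leaves room in (1.1) for a small coupling through which any two coordinates amplify the third.

*Step 1: the mappings.* The estimates to be proved are unaffected by scaling the norm of $Y$, so assume $F(1,1,1)=1$. Let

$$(\nu_1,\nu_2,\nu_3)=(1,2,-3),\qquad Rz=(i\nu_1z_1,i\nu_2z_2,i\nu_3z_3).$$

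The $\nu_j$ have distinct squares and sum zero. Put

$$m(u)=|u_1||u_2|+|u_2||u_3|+|u_3||u_1|,\qquad \Delta(u,w)=\|u\|^2+\|w\|^2-F([u]+[w])\ge0.$$

Each point $u$ of the compact set $K=\{u:\|u\|=1,\ m(u)\ge1/24\}$ has at least two nonzero coordinates. Hence $[u]$ and $[Ru]$ are independent, and $\Delta(u,Ru)>0$ by (2.1). Fix $\delta\in(0,1/12]$ such that

$$\Delta(u,Ru)>24\delta\,m(u),\quad u\in K. \tag{3.1}$$

Let $\Pi_s$ be the nearest point projection of $\mathbb C$ onto the closed disc of radius $s$ about $0$. Whenever $\{j,k,l\}=\{1,2,3\}$, define

$$N_j(z)=\frac{\overline{z_kz_l}}{\max\{|z_k|,|z_l|\}},\qquad D_j(z)=z_j-\Pi_1z_j, \tag{3.2}$$

with $N_j(z)=0$ if $z_k=z_l=0$. For $z_l\ne0$, we have $\overline{N_j(z)}=(z_l/|z_l|)\,\Pi_{|z_l|}z_k$. Thus $N_j$ is $1$-Lipschitz in $z_k$, and by symmetry in $z_l$. Since $\Pi_1$ is nonexpansive, we obtain, for $u=z-z'$,

$$|N_j(z)-N_j(z')|\le|u_k|+|u_l|,\qquad \operatorname{Re}\big(\overline{u_j}\,(D_j(z)-D_j(z'))\big)\ge0. \tag{3.3}$$

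For $\mu\in\{0,12\}$ and $\omega>0$, set

$$T=I-A,\qquad Az=\omega Rz+\omega^2\big(\delta z-12\delta N(z)+\mu D(z)\big). \tag{3.4}$$

We use $\mu=12$ for (i) and $\mu=0$ for (ii). We take $\omega\le1/12$ and will decrease it finitely many times, in a way depending only on $Y$. All constants in $O(\cdot)$ depend only on $Y$ and $\delta$.

*Step 2: the strict pseudocontraction inequality.* Let $u=z-z'$ and $v=Az-Az'$, so that $Tz-Tz'=u-v$. We claim that

$$\|u-v\|^2\le\Big(1-\frac{\delta\omega^2}{2}\Big)\|u\|^2+\Big(1-\frac{\delta}{32}\Big)\|v\|^2. \tag{3.5}$$

Put $w=v/\omega$. The mappings $N$ and $D$ are Lipschitz, and $\operatorname{Re}(\overline{u_j}(Ru)_j)=0$. Together with (3.3), this gives

$$\|w-Ru\|=O(\omega)\|u\|,\qquad \operatorname{Re}(\overline{u_j}v_j)\ge\delta\omega^2\big(|u_j|^2-12m(u)\big). \tag{3.6}$$

We will use only these homogeneous relations. The case $u=0$ is trivial, so we may assume $\|u\|=1$. Expanding $|u_j-v_j|^2$, we get the coordinatewise inequality

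$$[u-v]\le(1-\omega^2-2\delta\omega^2)[u]+\omega^2\big([u]+[w]\big)+24\delta\omega^2m(u)\,(1,1,1).$$

All three coefficients are nonnegative. Monotonicity and subadditivity of $F$ yield

$$\|u-v\|^2\le1+\|v\|^2-\omega^2\big(2\delta+\Delta(u,w)-24\delta\,m(u)\big). \tag{3.7}$$

If $m(u)<1/24$, the last parenthesis is at least $\delta$. Otherwise $u\in K$. In that case (3.1), (3.6), and compactness show that the parenthesis is at least $2\delta$, provided $\omega$ is small. In both cases,

$$\|u-v\|^2\le1+\|v\|^2-\delta\omega^2.$$

Since $\|Ru\|\le3$, we also have $\|v\|\le4\omega$ for small $\omega$. Hence $\delta\omega^2/2\ge\delta\|v\|^2/32$, and (3.5) follows.

Clearly $A0=0$, and (3.5) shows that $v=0$ forces $u=0$. Thus $\mathrm{Fix}(T)=\{0\}$.

*Step 3: an invariant compact set.* Write $s_+=\max\{s,0\}$. Put $d_j=\delta+\mu(1-1/|z_j|)_+$, with $d_j=\delta$ if $z_j=0$. Then $\delta\le d_j\le13$ and

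$$(Az)_j=(i\omega\nu_j+\omega^2d_j)z_j-12\delta\omega^2N_j(z). \tag{3.8}$$

Let $\mu=12$ and $C_0=\{z:\max_j|z_j|\le2\}$. Since $1-\omega^2d_j\ge9/10$ and $\nu_j^2\le9$,

$$|1-\omega^2d_j-i\omega\nu_j|\le1-\omega^2d_j+5\omega^2.$$

For $z\in C_0$ we have $|N_j(z)|\le2$, and so

$$|(Tz)_j|\le|z_j|-12\omega^2(|z_j|-1)_++12\omega^2\le2.$$

The last inequality holds because the middle expression increases with $|z_j|$ and equals $2$ at $|z_j|=2$. Therefore $T(C_0)\subset C_0$.

*Step 4: the phases stay locked for every step.* Let $\Sigma$ be the convex cone of nonzero complex numbers with argument in $[-\pi/4,\pi/4]$. Suppose that $P=z_1z_2z_3\in\Sigma$. For $0<t\le1$, put

$$z^+=z-tAz,\qquad P^+=z_1^+z_2^+z_3^+.$$

We claim that $P^+\in\Sigma$. By (3.2) and (3.8),

$$z_j^+=z_j(q_j+s_j\zeta), \tag{3.9}$$

where

$$q_j=1-t(i\omega\nu_j+\omega^2d_j),\qquad s_j=12t\delta\omega^2\,\frac{\min\{|z_k|,|z_l|\}}{|z_j|},\qquad\zeta=\frac{\overline P}{|P|}.$$

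Choose an index for which $|z_j|$ is smallest. For that index $s_j\ge12t\delta\omega^2$, and for the other two $s_j\le12t\delta\omega^2\le\omega^2$. Put $s=s_1+s_2+s_3$. Then $s\ge12t\delta\omega^2$, and every product of two or three distinct $s_j$ is at most $\omega^2s$.

Multiply the three equations (3.9), using $P\zeta=|P|$ and $q_j=1+O(\omega)$. This gives

$$P^+=q_1q_2q_3P+s|P|\,(1+O(\omega)).$$

Because $\sum\nu_j=0$ and $\sum_{j<k}\nu_j\nu_k=-7$,

$$q_1q_2q_3=M+O(t\omega^3),\qquad M=1-t\omega^2(d_1+d_2+d_3)+7t^2\omega^2>0.$$

Since $t\omega^3\le s\omega/(12\delta)$, we conclude that

$$P^+=MP+s|P|\,(1+O(\omega)). \tag{3.10}$$

The error bound is uniform in $z$ and $t$. For small $\omega$, both terms lie in $\Sigma$, which proves the claim. The claim is trivial for $t=0$.

*Step 5: the smallest coordinate.* Put $\rho(z)=\min_j|z_j|$. If $P\in\Sigma$, then $12\operatorname{Re}\zeta\ge8$. Taking the real part of the second factor in (3.9), we obtain

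$$|z_j^+|\ge|z_j|-t\omega^2\big(\delta|z_j|+\mu(|z_j|-1)_+\big)+8t\delta\omega^2\rho(z).$$

The function $a\mapsto a-t\omega^2(\delta a+\mu(a-1)_+)$ is increasing. Therefore

$$\rho(z^+)\ge(1+7t\delta\omega^2)\,\rho(z)-t\omega^2\mu\,(\rho(z)-1)_+. \tag{3.11}$$

Start the Mann iteration at $(1,1,1)$. By Step 4, inequality (3.11) applies to every iterate.

If $\mu=12$, it shows that $\rho(z)\ge1$ implies $\rho(z^+)\ge1$. All iterates thus lie in the compact set $\{z\in C_0:\rho(z)\ge1\}$. This set contains no fixed point, so $\|Az\|$ has a positive minimum on it.

If $\mu=0$, then $T$ is positively homogeneous. The value of $\rho$ at the $n$th iterate is at least $\prod_{k<n}(1+7\delta\omega^2t_k)$, which tends to infinity when $\sum t_k=\infty$.

*Step 6: transfer to $X$.* Choose $b>1$ so that

$$b^2(1-\delta\omega^2/2)\le1,\qquad\lambda:=b^2(1-\delta/32)<1.$$

For every $b$-embedding $L$, inequality (3.5) gives

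$$\|L(u-v)\|^2\le\|Lu\|^2+\lambda\|Lv\|^2.$$

Thus $LTL^{-1}$ is a $\lambda$-strict pseudocontraction. Taking $\mu=12$ and $C=L(C_0)$ proves (i). Taking $\mu=0$ proves (ii). □

**Theorem 3.2.** *For a real Banach space $E$, the following are equivalent:*

(a) *$E$ is a Hilbert space;*

(b) *(MX) holds in $\ell^2(E)$;*

(c) *$\ell^2(E)$ has the Mann property.*

*Proof.* If $E$ is a Hilbert space, so is $\ell^2(E)$, and (b) is [3, Theorem 3.1].

Assume (b). A $\lambda$-strict pseudocontraction of a compact convex set has a fixed point by Schauder's theorem. The iteration with constant step $(1-\lambda)/2$ converges weakly to a fixed point, and by compactness it converges in norm. This gives (c).

If $E$ is not a Hilbert space, then $\ell^2(E)$ almost contains a model space by Lemma 2.5. Theorem 3.1(i) shows that (c) fails. □

**Corollary 3.3.**

(i) *Let $1\le r\le\infty$, let $L^r(\Omega)$ be infinite-dimensional, and let $E\neq\{0\}$. Then $L^r(\Omega;E)$ has the Mann property if and only if $r=2$ and $E$ is a Hilbert space.*

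(ii) *Let $Z$ be an infinite-dimensional space with a $1$-unconditional basis. If the $Z$-sum of copies of $E$ has the Mann property, then $E$ is a Hilbert space.*

(iii) *An infinite-dimensional space with the Mann property has type $r$ for all $1\le r<2$ and cotype $r$ for all $r>2$.*

(iv) *On every infinite-dimensional Banach space $X$, the Mann property fails for an open dense set of equivalent norms, in the topology of uniform convergence on the unit ball.*

*Proof.* The space in (i) contains every $\ell^r_n(E)$ isometrically. Lemma 2.5 and Theorem 3.1 give necessity, and [3] gives sufficiency.

For (ii), take disjointly supported vectors $h_1,\dots,h_n$ from Lemma 2.2(ii). The norm of $\sum h_i\otimes y_i$ in the $Z$-sum equals $\big\|\sum\|y_i\|h_i\big\|_Z$. Hence the $Z$-sum almost contains every $\ell^r_n(E)$, and the same two results apply. Part (iii) follows in the same way from Lemma 2.2(iii), with $E=\mathbb R$.

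For (iv), fix an equivalent norm $\|\cdot\|$ and $\varepsilon>0$. Since $|z|\le\|z\|_\varepsilon\le\sqrt{1+\varepsilon}\,|z|$, Lemma 2.2(i) provides a linear map $L:Y_\varepsilon\to X$ with

$$\|Lz\|\le\|z\|_\varepsilon\le(1+\varepsilon)\|Lz\|.$$

Define

$$\|x\|'=\inf_{z}\big(\|z\|_\varepsilon+(1+\varepsilon)\|x-Lz\|\big).$$

Then $\|x\|\le\|x\|'\le(1+\varepsilon)\|x\|$ and $\|Lz\|'=\|z\|_\varepsilon$. Let $b$ be the constant of Theorem 3.1 for $Y_\varepsilon$. For every norm sufficiently close to $\|\cdot\|'$, a multiple of $L$ is a $b$-embedding. All these norms fail the Mann property. □

**Corollary 3.4.** *Let $T$ and $x_1$ be as in Theorem 3.1(ii), and let $f\equiv0$. Suppose that $\alpha_n,\beta_n,\xi_n\in(0,1)$ satisfy $\limsup\alpha_n<1$, $\beta_n\to0$, and $\inf\xi_n>0$. Then the sequence (1.3) satisfies $\|x_n\|\to\infty$.*

*Proof.* By positive homogeneity, (1.3) reads $x_{n+1}=\kappa_n((1-t_n)x_n+t_nTx_n)$, where

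$$\kappa_n=\alpha_n+(1-\alpha_n)(1-\beta_n),\qquad t_n=\frac{(1-\alpha_n)(1-\beta_n)\xi_n}{\kappa_n}\in(0,1).$$

Multiplication by $\kappa_n>0$ preserves the condition $P\in\Sigma$. By (3.11),

$$\rho(L^{-1}x_{n+1})\ge\kappa_n(1+7\delta\omega^2t_n)\,\rho(L^{-1}x_n).$$

Since $\kappa_n\to1$ and $\liminf t_n>0$, the conclusion follows. □

**Proposition 3.5.** *Every two-dimensional normed space has the Mann property.*

*Proof.* Suppose that the property fails for $C\subset\mathbb R^2$, $T$, $x_1$, and $\varepsilon$. Extend $A=I-T$ to a Lipschitz vector field on $\mathbb R^2$. Mann sequences with small constant steps are Euler approximations to the solution of

$$\dot x=-Ax,\qquad x(0)=x_1.$$

This solution therefore stays in the compact set $\{x\in C:\|Ax\|\ge\varepsilon\}$. By the Poincaré–Bendixson theorem [20, Chapter VII], $C$ contains a nonconstant periodic orbit. The domain $\Omega$ enclosed by this orbit lies in $C$ by convexity. As $A$ is tangent to its boundary,

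$$\int_\Omega\operatorname{div}A=0. \tag{3.12}$$

At almost every point of $\Omega$, the derivative $B$ of $A$ exists, and (1.1) gives

$$\|u-Bu\|^2\le\|u\|^2+\lambda\|Bu\|^2,\quad u\in\mathbb R^2. \tag{3.13}$$

Let $Be=\eta e$ with $0\ne e\in\mathbb C^2$. Apply (3.13) to $u=\operatorname{Re}(\exp(i\theta)e)$ and integrate over $\theta\in[0,2\pi]$. We get $|1-\eta|^2\le1+\lambda|\eta|^2$, so $\operatorname{Re}\eta>0$ unless $\eta=0$. By (3.12), $B$ is nilpotent almost everywhere.

If such a $B$ is nonzero, choose a basis with $Be_1=0$ and $Be_2=e_1$. Applying (3.13) successively to $e_2-ke_1$ gives

$$\|e_2-ne_1\|^2\le\|e_2\|^2+n\lambda\|e_1\|^2,$$

which is false for large $n$. Thus $B=0$ almost everywhere, and $A$ is constant on $\overline\Omega$. This is impossible along a nonconstant periodic orbit. □

For two mappings $T_1,T_2$, the *parallel algorithm* is (1.2) with $T=(T_1+T_2)/2$. The *cyclic algorithm* uses $T_1$ and $T_2$ alternately in (1.2).

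**Theorem 3.6.** *For a real Banach space $E$ of any dimension, the following are equivalent:*

(a) *$E$ is a Hilbert space;*

(b) *the average of any two strict pseudocontractions of $E$ is a strict pseudocontraction;*

(c) *for any two strict pseudocontractions of $E$ with a common fixed point, the parallel algorithm with any sufficiently small constant step converges weakly from every starting point;*

(d) *statement (c) holds for the cyclic algorithm.*

*Proof.* That (a) implies the other statements is proved in [4]. Suppose that $E$ is not a Hilbert space. By Lemma 2.3, there are unit vectors $x,y$ for which $u=(x+y)/2$ and $v=(x-y)/2$ satisfy

$$\|u\pm v\|^2=1<\|u\|^2+\|v\|^2.$$

In particular, $u\neq0$. For small $\varepsilon>0$ and $\lambda<1$ close to $1$, both vectors $w_\pm=(1+\varepsilon)u\pm v$ satisfy the hypothesis of Lemma 2.6. We obtain linear $\lambda$-strict pseudocontractions $T_1,T_2$ of rank one with $T_1u=w_+$ and $T_2u=w_-$. They both fix $0$, and their average $T$ satisfies

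$$Tu=(1+\varepsilon)u. \tag{3.14}$$

Since $(1+\varepsilon)^2>1+\varepsilon^2$, statement (b) fails. The parallel algorithm started at $u$ gives $x_n=\prod_{k<n}(1+\varepsilon t_k)\,u$. This is unbounded whenever $\sum t_k=\infty$, so (c) fails.

Both mappings leave $\operatorname{span}\{u,v\}$ invariant. On this space, one cycle with step $t$ is the linear map

$$I+2t(T-I)+O(t^2).$$

By (3.14) and continuity of eigenvalues, it has an eigenvalue $1+2\varepsilon t+o(t)$. Its spectral radius therefore exceeds $1$ for all small $t>0$, and some orbit is unbounded. Hence (d) fails. □

*Remark 3.7.* These results relate to earlier work as follows.

(1) For definition (1.1), the question of Marino and Xu has a negative answer in every infinite-dimensional $L^r$ with $1<r<\infty$ and $r\ne2$. No change in the conditions on the steps can repair this, because Theorem 3.1(i) covers all steps in $[0,1]$, including adaptively chosen ones. In contrast to [5], the constant $\lambda$ is strictly less than $1$.

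(2) The space $Y_\varepsilon$ is finite-dimensional, smooth, and $2$-uniformly convex, and one may take $c_2=1/(1+\varepsilon)$. So [7, Theorem 3.1] applies there for $\lambda<1/(1+\varepsilon)$. By Corollary 3.4, scheme (1.3) diverges for some larger $\lambda<1$, however small $\varepsilon$ is.

(3) The constant $\lambda$ in Theorem 3.1 depends on the model space, and we have not determined its least possible value. We also leave open whether a non-Hilbert infinite-dimensional space can itself have the Mann property. Corollary 3.3 gives necessary conditions.
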